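# Nearly Optimal Dominated Embeddings of $L_1$ Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well a finite subset of $L_1$ can be represented by a random real-valued map that is Lipschitz with probability one. We prove the following.

—Every $n$-point subset of $L_1$ embeds into $\ell_1^{\rm dom}$ with distortion $O(\sqrt{\log n\log\log n})$. The Hamming cube requires $\Omega(\sqrt{\log n})$, and the best published upper bound we know of is Bourgain's $O(\log n)$. If the set has doubling dimension $O(\log n/(\log\log n)^3)$, our bound improves to $O(\sqrt{\log n})$.

—Every $n$-point subset of $L_1$ has a single map into $\mathbb R^{O(\log n)}$ whose distortion is $O(\sqrt{\log n\log\log n})$ in all symmetric norms at once.

—In any connected undirected graph, the vertex-capacitated flow/cut gap for $k$ terminals is at most $O(\sqrt{\log k\log\log k})$ times the worst edge-capacitated gap of that graph.

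**Keywords:** Metric embeddings, dominated metrics, multi-commodity flows

## 1. INTRODUCTION

An embedding into $L_1$ is a random map to the line whose stretch is bounded in expectation. This is enough for finding sparse edge cuts. The cost of removing a vertex, however, depends on the largest stretch among its edges, so for vertex cuts one wants a map that is Lipschitz in every outcome. We determine the worst-case price of this requirement up to a factor of $O(\sqrt{\log\log n})$.

We use the notation of Brinkman, Karagiozova, and Lee [7]. For a finite metric space $(X,d)$ and $s\ge1$, let $c_1^{{\rm dom}(s)}(X)$ be the least $D$ for which some random map $F:X\to\mathbb R$ is always $s$-Lipschitz and satisfies
$$d(x,y)/D\le \mathbb E|F(x)-F(y)|\le d(x,y)\qquad(x,y\in X).$$
The case $s=1$, written $c_1^{\rm dom}(X)$, is the distortion into $\ell_1^{\rm dom}$ introduced by Matoušek and Rabinovich [17]. Feige, Hajiaghayi, and Lee [13] used such embeddings to round relaxations of Vertex Sparsest Cut. We write $c_p(X)$ for the distortion of $X$ into $L_p$.

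**Dominated and Euclidean distortion.** Every $n$-point space satisfies
$$c_2(X)\le c_1^{\rm dom}(X)\le O(\sqrt{\log n})\,c_2(X),$$
and the loss on the right is essentially unavoidable [17]. For subsets of $L_1$, and more generally for metrics of negative type, a line of work [3, 16, 10, 2] led to the sharp bound $c_2(X)=O(\sqrt{\log n})$ of Chang, Naor, and Ren [9]. Together these give only $c_1^{\rm dom}(X)=O(\log n)$, which Bourgain's embedding [6] achieves for every metric space.

**Series-parallel metrics and beyond.** In [7], the bound $c_1^{\rm dom}(X)=O(\sqrt{\log n})$ is proved for series-parallel metrics, which embed into $L_1$ with constant distortion [14]. Question 4 of that paper asks for any $o(\log n)$ bound for planar metrics or for metrics of negative type. We obtain the optimal exponent $1/2$ for all $L_1$ metrics, the basic examples of negative type.

### 1.1 Results and related work

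Let $\dim X$ be the least $m\ge1$ such that every ball in $X$ can be covered by $2^m$ balls of half the radius.

THEOREM 1.1. *There are universal constants $K_0,c_0>0$ with the following property. Let $X\subseteq L_1$ have $n\ge3$ points, and put*
$$\Lambda(X)=\sqrt{\log n}+\min\left\{\sqrt{\log n\log\log n},\ \sqrt{\dim X}\,(\log\log n)^{3/2}\right\}.$$
*There is a random map $F:X\to\mathbb R$ such that for all $x,y\in X$:*

1. $|F(x)-F(y)|\le K_0\Lambda(X)\,d(x,y)$ *in every outcome;*
2. $\Pr\big(|F(x)-F(y)|\ge d(x,y)\big)\ge c_0$;
3. $\mathbb E|F(x)-F(y)|^2\le K_0\log n\cdot d(x,y)^2$.

*In particular, $c_1^{\rm dom}(X)=O(\Lambda(X))=O(\sqrt{\log n\log\log n})$.*

The $n$-point Hamming cube has $c_2=\sqrt{\log_2 n}$ [12], so the general bound is optimal up to the factor $\sqrt{\log\log n}$. Parts (2) and (3) also recover the $L_1$ case of the Euclidean theorem of [9], which our proof does not use.

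**Logarithmic dimension.** Part (2) holds with constant probability, so $O(\log n)$ samples serve all pairs. This gives one embedding with distortion $O(\Lambda(X))$ into every $\ell_p^{O(\log n)}$, $1\le p\le\infty$ (Corollary 3.2). For general metrics, the corresponding distortion is $O(\log n)$ [1].

**Vertex cuts.** Theorem 5.1 converts any bound on the edge-capacitated flow/cut gap of a graph into a bound for vertex capacities, at a loss of $O(\sqrt{\log k\log\log k})$ for $k$ terminals.

**What is not proved.** Our argument uses the cuts of an $L_1$ metric, and does not cover all metrics of negative type. It also does not extend the trade-off $O(\sqrt{\log n/\log s})$ of [7] to all of $L_1$.

QUESTION 1. *Is $c_1^{\rm dom}(X)=O(\sqrt{\log n})$ for every $n$-point $X\subseteq L_1$? Does Theorem 1.1 hold for metrics of negative type?*

### 1.2 Techniques & proof overview

**One scale.** Suppose that balls grow by a factor $2^\rho$ at scale $r$. Then a random $O(\sqrt\rho)$-Lipschitz function separates pairs at distance about $r$ by $\Omega(r)$. This is a local form of the theorem of Arora, Rao, and Vazirani [3], and a statement of this kind is proved in [9]. Section 4 gives a short direct proof of the version we need.

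**Stopping each cut separately.** As in measured descent [15], the growth exponents at a point sum to $O(\log n)$. Adding the single-scale functions with random signs therefore gives a typical slope of $O(\sqrt{\log n})$. For the largest slope, the triangle inequality gives only $O(\log n)$.

For series-parallel bundles, [7] controls large slopes by stopping a martingale attached to each edge. We attach a martingale to each *cut*. If a function is affine in the cut indicators, its Lipschitz constant is at most its largest coefficient. When a coefficient becomes too large, we delete that cut and build the finer scales from those that remain. The remaining cuts still define an $L_1$ pseudometric, so the single-scale theorem still applies. Any fixed pair keeps most of its distance in expectation.

**Keeping the function affine.** The single-scale functions are not affine. We smooth them, and replace them by their tangent functions on clusters that are smaller by a polylogarithmic factor. The clusters come from the Ramsey partitions of Mendel and Naor [18]. Most points stay away from the boundaries of all their clusters, and on these points the replacement is harmless. We reach the other points by Lipschitz extension.

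A coefficient can overshoot its threshold during the $O(\log\log n)$ scales between two consecutive replacements. This is the only source of the extra factor in Theorem 1.1.

## 2. PRELIMINARIES

We write $\log$ for $\log_2$, and $E_1\lesssim E_2$ if $E_1=O(E_2)$ with a universal constant. Balls $B(x,r)$ are closed. By iterating the doubling condition, a subset of $X$ with diameter at most $\Delta$ and pairwise distances greater than $t$, where $t\le\Delta$, has at most $(4\Delta/t)^{\dim X}$ points.

If $\xi_1,\dots,\xi_N$ are centered and jointly Gaussian with variances at most $v$, then (see [5])
$$0\le\mathbb E\max_i\xi_i\le\sqrt{2v\ln N},\qquad {\rm Var}\big(\max_i\xi_i\big)\le v.\tag{1}$$

A real-valued $\beta$-Lipschitz function $f$ on a nonempty set $Y\subseteq X$ has the $\beta$-Lipschitz extension $x\mapsto\min_{y\in Y}\{f(y)+\beta d(x,y)\}$.

### 2.1 Cut metrics

Every finite $L_1$ metric is a nonnegative combination of cut metrics [11]. We may therefore assume that $X\subseteq\{0,1\}^\Omega$, where $\Omega$ is a finite set of *cuts* with a positive measure $\mu$, and that $d(x,y)=\int|x-y|\,d\mu$.

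Gradients on $\mathbb R^\Omega$ are taken with respect to $\langle v,w\rangle=\int vw\,d\mu$. Thus
$$|\langle W,x-y\rangle|\le\|W\|_\infty\, d(x,y)\qquad(x,y\in X).$$
In particular, a differentiable convex function $g$ on $\mathbb R^\Omega$ satisfies
$$|g(x)-g(y)|\le\max\{\|\nabla g(x)\|_\infty,\|\nabla g(y)\|_\infty\}\,d(x,y).\tag{2}$$

For $M\subseteq\Omega$, let $d_M(x,y)=\int_M|x-y|\,d\mu\le d(x,y)$. For $x,u\in X$,
$$d_M(x,u)=\int_M\big(u+(1-2u)x\big)\,d\mu.\tag{3}$$
For fixed $u$, we use (3) to extend $d_M(\cdot,u)$ to an affine function on $\mathbb R^\Omega$. Its gradient takes values $\pm1$ on $M$ and is zero elsewhere.

For $r>0$, the kernel $e^{-d_M(x,y)/r}$ on $X$ is positive semidefinite. Indeed, it is the entrywise product, over $\omega\in M$, of the positive semidefinite kernels $e^{-\mu(\omega)|x(\omega)-y(\omega)|/r}$.

### 2.2 Random partitions

For a partition $\mathcal Q$, let $\mathcal Q(x)$ be the part containing $x$. We use the following estimate for the partitions of Calinescu, Karloff, and Rabani [8].

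LEMMA 2.1 (**Mendel and Naor** [18]). *For every finite metric space $X$ and $\Delta>0$, there is a random partition $\mathcal Q$ into sets of diameter at most $\Delta$ such that, for all $x\in X$ and $0<t\le\Delta/8$,*
$$\Pr\big(B(x,t)\subseteq\mathcal Q(x)\big)\ge\left(\frac{|B(x,\Delta/8)|}{|B(x,\Delta)|}\right)^{16t/\Delta}.$$

## 3. EMBEDDINGS

This section proves Theorem 1.1, using the Separation Theorem of Section 4. We first record two consequences.

COROLLARY 3.1 (**Dominated embeddings**). *For every metric space $X$ with $n\ge3$ points and every $s\ge1$,*
$$c_1^{{\rm dom}(s)}(X)\lesssim c_1(X)\sqrt{\log n}\left(1+\frac{\sqrt{\log\log n}}{s}\right).$$

PROOF. Choose an $L_1$ metric $d'$ with $d'\le d\le c_1(X)d'$. Apply Theorem 1.1 to $X'=(X,d')$, and divide $F$ by $\max\{\sqrt{K_0\log n},K_0\Lambda(X')/s\}$. □

A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

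COROLLARY 3.2 (**Symmetric norms**). *Every $X\subseteq L_1$ with $n\ge3$ points has a map into $\mathbb R^m$, with $m=O(\log n)$, whose distortion is $O(\Lambda(X))$ in every symmetric norm.*

PROOF. Use $m$ independent copies of $F$ as coordinates. By a Chernoff bound, for suitable $m=O(\log n)$ there is an outcome in which each pair $x,y$ differs by at least $d(x,y)$ on a set $S$ of at least $c_0m/2$ coordinates.

A symmetric norm is monotone in the absolute values of the coordinates. Averaging over permutations gives $\|\mathbf 1_S\|\ge(|S|/m)\|\mathbf 1\|$. Hence the image distance lies between $(c_0/2)\|\mathbf 1\|d(x,y)$ and $K_0\Lambda(X)\|\mathbf 1\|d(x,y)$. □

We turn to Theorem 1.1. For bounded $n$, one can take $F=d(\cdot,z)$ with $z$ uniform in $X$. We therefore assume that $n$ exceeds a sufficiently large universal constant.

Let $P$ be the least power of two with $P\ge(\log n)^2$, and set $L=2+\log P\lesssim\log\log n$. Let $\gamma$, $\kappa=\gamma/8$, and $p$ be the universal constants of Theorem 4.1.

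### 3.1 One cluster

The next lemma handles $L$ consecutive scales, using only a prescribed set $M$ of cuts.

LEMMA 3.3 (**Perturbation**). *There is a universal constant $K$ for which the following holds, with*
$$J=K\min\left\{\sqrt{L\log n},\ L^{3/2}\sqrt{\dim X}\right\}.$$
*Let $\Delta$ be an integer power of two and $\Delta'=\Delta/P^5$. Let $C\subseteq X$ have diameter at most $\Delta$, and let $M\subseteq\Omega$. There is a random finite family $(g_i)$ of smooth convex functions on $\mathbb R^\Omega$ such that, in every outcome and for all $x,z\in C$:*

(a) *Each $\nabla g_i(x)$ vanishes outside $M$.*

(b) $\displaystyle\sum_i\|\nabla g_i(x)\|_\infty^2\le K\log\frac{|C|}{|C\cap B(x,\Delta')|}$ *and* $\displaystyle\sum_i\|\nabla g_i(x)\|_\infty\le J$.

(c) $\sum_i|g_i(x)|\le L\Delta/P$.

(d) *If $d(x,z)\le\Delta'$, then* $\sum_i|g_i(x)-g_i(z)-\langle\nabla g_i(z),x-z\rangle|\le\Delta'/P$.

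*In addition:*

(e) *If $a,b\in C$ and $\Delta/(2P^2)\le d_M(a,b)\le\Delta/P$, then with probability at least $p$ some $i$ satisfies $|g_i(a)-g_i(b)|\ge\kappa\, d_M(a,b)/4$.*

PROOF. Write $B_M(x,t)=\{y\in C:d_M(x,y)\le t\}$. The indices are the pairs $i=(r,\rho)$ of powers of two with
$$\frac{\Delta}{2P^2}\le r\le\frac\Delta P,\qquad 2\le\rho\le2\log n.$$
There are $L$ values of $r$ and at most $L$ values of $\rho$. Since $n$ is large, $\Delta'\le\gamma r/2$ for every such $r$.

Put $\rho^*=\dim X\cdot\log(4P^2/\gamma)$, so that $1\le\rho^*\lesssim L\dim X$. Define
$$\theta_r(y)=\min\left\{\rho^*,\ \log\frac{|B_M(y,3r)|}{|B_M(y,\gamma r)|}\right\},\qquad Y_{r,\rho}=\{y\in C:\rho/2\le\theta_r(y)<\rho\}.$$

We check the hypothesis of Theorem 4.1 for $Y_{r,\rho}$. Let $N\subseteq Y_{r,\rho}$ be nonempty, with all pairwise $d_M$-distances in $(2\gamma r,r]$.

- Suppose that $\rho>\rho^*$. The $d$-distances in $N$ exceed $\gamma\Delta/P^2$, so $|N|\le2^{\rho^*}\le2^\rho$.
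- Suppose that $\rho\le\rho^*$. Choose $y_0\in N$ minimizing $|B_M(y_0,\gamma r)|$. The balls $B_M(y,\gamma r)$, $y\in N$, are disjoint and lie in $B_M(y_0,3r)$. Since $\theta_r(y_0)<\rho^*$, this gives $|N|\le2^{\theta_r(y_0)}\le2^\rho$.

Let $U_{r,\rho}\subseteq Y_{r,\rho}$ be the random set provided by that theorem. For each index define
$$g_{r,\rho}(x)=\tau\ln\Big(1+\sum_{u\in U_{r,\rho}}e^{v_u(x)/\tau}\Big),\qquad v_u(x)=\kappa r-\sqrt\rho\,d_M(x,u),\qquad \tau=\frac{\kappa r}{4\ln n}.$$
By (3), each $v_u$ is affine, so $g_{r,\rho}$ is smooth and convex. Its gradient is
$$\nabla g_{r,\rho}(x)=-\sqrt\rho\sum_u\frac{e^{v_u(x)/\tau}}{1+\sum_{u'}e^{v_{u'}(x)/\tau}}\ \mathbf 1_M(1-2u).\tag{4}$$
This proves (a), and shows that $\|\nabla g_{r,\rho}(x)\|_\infty\le\sqrt\rho$.

*Proof of (b).* Fix $x\in C$, and let $h=\log(|C|/|C\cap B(x,\Delta')|)$. If $h=0$, then $C$ has diameter at most $2\Delta'\le\gamma r$. In that case every $Y_{r,\rho}$ is empty and every $g_i$ is zero. We may therefore assume $h>0$, which implies $1/n\le h\le\log n$.

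Call $(r,\rho)$ *active* if some $y\in Y_{r,\rho}$ has $d_M(x,y)\le\gamma r/2$. For an inactive index, every $v_u(x)$ is less than $-3\kappa r$, so (4) gives $\|\nabla g_{r,\rho}(x)\|_\infty\le\sqrt\rho\,n^{-11}$. The inactive indices thus contribute at most $1/n$ to either sum.

For an active index, comparing the balls around $x$ and $y$ gives
$$\rho\le2\theta_r(y)\le2\Theta_r,\qquad\text{where }\ \Theta_r=\log\frac{|B_M(x,4r)|}{|B_M(x,\gamma r/2)|}.$$
Each dyadic increment of $t\mapsto\log|B_M(x,t)|$ occurs in at most $\log(8/\gamma)$ of the numbers $\Theta_r$. Moreover, $B_M(x,\gamma r/2)\supseteq C\cap B(x,\Delta')$. Hence $\sum_r\Theta_r\lesssim h$. Summing the geometric series in $\rho$ and applying Cauchy–Schwarz,
$$\sum_{\rm active}\rho\lesssim\sum_r\Theta_r\lesssim h,\qquad\sum_{\rm active}\sqrt\rho\lesssim\sum_r\sqrt{\Theta_r}\lesssim\sqrt{L\log n}.$$
An active index also has $\rho\le2\rho^*$, so $\sum_{\rm active}\sqrt\rho\lesssim L\sqrt{\rho^*}\lesssim L^{3/2}\sqrt{\dim X}$. This proves (b).

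*Proof of (c).* We have $\tau\ln(n+1)\le\kappa r/2$, so $0\le g_{r,\rho}\le3\kappa r/2$ on $C$. Now sum over the indices, using $\sum_r r\le2\Delta/P$ and $3\kappa\le1$.

*Proof of (d).* The second derivative of $v\mapsto\tau\ln(1+\sum_ue^{v_u/\tau})$ in a direction $w$ is $1/\tau$ times the variance of a random variable with values in $\{0\}\cup\{w_u\}_u$. It therefore lies in $[0,\|w\|_\infty^2/\tau]$.

Since $|v_u(x)-v_u(z)|\le\sqrt\rho\,\Delta'$, the Taylor remainder of $g_{r,\rho}$ is at most $2\rho(\ln n)\Delta'^2/(\kappa r)$. We have $\sum_\rho\rho\le4\log n$ and $\sum_r1/r\le4P^2/\Delta$. The remainders thus sum to at most
$$\frac{32(\log n)^2P^2\Delta'^2}{\kappa\Delta}\le\frac{32\Delta'}{\kappa P^2}\le\frac{\Delta'}P.$$

*Proof of (e).* Choose the scale $r$ with $r\le d_M(a,b)<2r$. The balls $B_M(a,\gamma r)$ and $B_M(b,\gamma r)$ are disjoint, and by symmetry we may assume that the first has no more points than the second. Both lie in $B_M(a,3r)$. Hence $1\le\theta_r(a)\le\log n$, and $a\in Y_{r,\rho}$ for some $\rho$.

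By Theorem 4.1, with probability at least $p$ we have $a\in U_{r,\rho}$ and $d_M(b,U_{r,\rho})>\kappa r/\sqrt\rho$. Then $g_{r,\rho}(a)\ge\kappa r$, while $g_{r,\rho}(b)\le\tau\ln(n+1)\le\kappa r/2$. The difference is at least $\kappa r/2\ge\kappa\,d_M(a,b)/4$. □

### 3.2 The hierarchy: Basic construction

Rescale $X$ so that its diameter is at most $1/P$. Choose $\zeta\in\{0,1,2,3,4\}$ uniformly, and set $\Delta_k=P^{\zeta-5k}$.

Let $\mathcal P_0=\{X\}$. For $k\ge1$, let $\mathcal P_k$ be the common refinement of $\mathcal P_{k-1}$ and a partition $\mathcal Q_k$ drawn from Lemma 2.1 with parameter $\Delta_k$. Stop at the first level $m$ for which $\Delta_m$ is less than the minimum distance in $X$. The parts of $\mathcal P_k$ are the *clusters of level $k$*. They have diameter at most $\Delta_k$, and those of level $m$ are singletons. Clusters at different levels are treated as distinct, even if they are equal as sets.

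We call $\zeta$ together with these partitions the *hierarchy*. A point $x$ is *padded* if $B(x,\Delta_k/P)\subseteq\mathcal P_k(x)$ for every $k$.

LEMMA 3.4 (**Padding**). *For each value of $\zeta$, a given point fails to be padded with probability at most $16/\log n$.*

PROOF. The radii $\Delta_k/P$ decrease, so $x$ is padded whenever $B(x,\Delta_k/P)\subseteq\mathcal Q_k(x)$ for all $k\ge1$. By Lemma 2.1 and $1-e^{-t}\le t$, the failure probability is at most
$$\frac{16}P\sum_k\ln\frac{|B(x,\Delta_k)|}{|B(x,\Delta_k/8)|}\le\frac{16\ln n}P\le\frac{16}{\log n}.$$
The sum telescopes because $\Delta_{k+1}\le\Delta_k/8$. □

Set $\lambda=2\sqrt{K\log n}$. Working down the hierarchy, we assign to every cluster $C$ an affine function $A_C$ on $\mathbb R^\Omega$, whose gradient we denote by $W_C$. The root receives the zero function.

Suppose that $C$ has level $k<m$ and that $A_C$ has been defined. Put
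$$M_C=\{\omega\in\Omega:|W_C(\omega)|\le\lambda\}.$$
Using fresh randomness, draw $(g_i)$ from Lemma 3.3 for $(C,M_C,\Delta_k)$. Then draw independent uniform signs $\varepsilon_i$, and let
$$G_C=\sum_i\varepsilon_ig_i.$$
For each child $D$ of $C$, let $z_D$ be its first point in a fixed ordering of $X$, and define
$$A_D(x)=A_C(x)+G_C(z_D)+\langle\nabla G_C(z_D),x-z_D\rangle.\tag{5}$$
Thus $W_D=W_C+\nabla G_C(z_D)$. Finally, set $f(x)=A_{\mathcal P_m(x)}(x)$.

### 3.3 The hierarchy: Analysis

We first show that the coefficients are always bounded, and that each one usually stays below the threshold $\lambda$.

LEMMA 3.5 (**Coefficients**). *Condition on the hierarchy. Every cluster $C$ satisfies $\|W_C\|_\infty\le\lambda+J$ in every outcome, and $\mathbb E\,W_C(\omega)^2\le K\log n$ for every $\omega\in\Omega$.*

PROOF. Let $C_0\supseteq\dots\supseteq C_k=C$ be the chain of clusters from the root, and put $w_j=W_{C_j}(\omega)$. Then $w_0=0$. Lemma 3.3(b) gives $|w_{j+1}-w_j|\le J$. By Lemma 3.3(a), the sequence is constant once $|w_j|>\lambda$. This proves the first claim.

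Now condition on the choices made above $C_j$ and on the functions $g_i$ drawn for $C_j$, but not on their signs. The increment $w_{j+1}-w_j$ has conditional mean zero. Since $C_{j+1}\subseteq C_j\cap B(z_{C_{j+1}},\Delta_{j+1})$, Lemma 3.3(b) bounds its conditional variance by $K\log(|C_j|/|C_{j+1}|)$. Therefore
$$\mathbb E\,w_k^2\le K\sum_{j<k}\log\frac{|C_j|}{|C_{j+1}|}\le K\log n.\qquad\square$$

LEMMA 3.6 (**Lower levels**). *If $C$ has level $k<m$ and $x\in C$, then*
$$|f(x)-A_C(x)-G_C(x)|\le3L\Delta_{k+1}/P.$$

PROOF. Let $C_j=\mathcal P_j(x)$. By (5) and Lemma 3.3(c),(d),
$$|A_{C_{j+1}}(x)-A_{C_j}(x)-G_{C_j}(x)|\le\Delta_{j+1}/P,\qquad|G_{C_j}(x)|\le L\Delta_j/P.$$
Sum the first bound over $j\ge k$ and the second over $j>k$. Both series are geometric with ratio $P^{-5}$. □

LEMMA 3.7 (**Upper bound**). *Condition on a hierarchy in which $x$ and $y$ are padded. Then in every outcome*
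$$|f(x)-f(y)|\le(\lambda+3J+6L)\,d(x,y),$$
*and $\mathbb E|f(x)-f(y)|^2\lesssim\log n\cdot d(x,y)^2$.*

PROOF. Assume $x\ne y$. Let $C$ be the last cluster containing both points, and let $k$ be its level. Since $x$ is padded, $d(x,y)>\Delta_{k+1}/P$. Lemma 3.6 gives
$$|f(x)-f(y)|\le|\langle W_C,x-y\rangle|+|G_C(x)-G_C(y)|+6L\,d(x,y).\tag{6}$$
The first term is at most $(\lambda+J)d(x,y)$ by Lemma 3.5. The second is at most $2J\,d(x,y)$ by (2) and Lemma 3.3(b).

For the second moment, Cauchy–Schwarz and Lemma 3.5 give
$$\mathbb E\langle W_C,x-y\rangle^2\le d(x,y)\int\mathbb E[W_C^2]\,|x-y|\,d\mu\le K\log n\cdot d(x,y)^2.$$
Averaging over the signs, and using (2) and Lemma 3.3(b) again,
$$\mathbb E|G_C(x)-G_C(y)|^2=\mathbb E\sum_i|g_i(x)-g_i(y)|^2\le2K\log n\cdot d(x,y)^2.$$
Since $L^2\lesssim\log n$, the claim follows from (6). □

LEMMA 3.8 (**Lower bound**). *Let $a,b\in X$ be distinct. With probability at least $p/40$, both points are padded and $|f(a)-f(b)|\ge\kappa\,d(a,b)/16$.*

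PROOF. Write $\delta=d(a,b)$. Since $\delta\le1/P$, with probability $1/5$ over $\zeta$ there is a level $k$ with
$$\Delta_k/P^2<\delta\le\Delta_k/P.$$
Necessarily $k<m$. Given this $\zeta$, Lemma 3.4 shows that both points are padded with probability at least $1/2$. Condition on such a hierarchy. Then $a$ and $b$ lie in a common cluster $C$ of level $k$.

By Lemma 3.5 and the choice of $\lambda$, each cut lies outside $M_C$ with probability at most $1/4$. Hence
$$\mathbb E\,[\delta-d_{M_C}(a,b)]\le\delta/4.$$
By Markov's inequality, $d_{M_C}(a,b)\ge\delta/2$ with probability at least $1/2$. Condition on choices above $C$ for which this holds.

Lemma 3.3(e) now applies. With probability at least $p$, one of the functions drawn for $C$ satisfies $|g_i(a)-g_i(b)|\ge\kappa\delta/8$. Fix these functions, such an index $i$, and all their signs except $\varepsilon_i$. At least one of the two values of $\varepsilon_i$ gives
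$$|(A_C+G_C)(a)-(A_C+G_C)(b)|\ge\kappa\delta/8.$$
By Lemma 3.6, whatever is drawn at the lower levels, passing to $f$ changes this difference by at most $6L\Delta_{k+1}/P\le6L\delta/P^4\le\kappa\delta/16$. The total probability is at least $\frac15\cdot\frac12\cdot\frac12\cdot p\cdot\frac12=p/40$. □

PROOF OF THEOREM 1.1. Put $\beta=\lambda+3J+6L\lesssim\Lambda(X)$. By Lemma 3.7, the restriction of $f$ to the padded points is $\beta$-Lipschitz. Extend it to a $\beta$-Lipschitz function $\tilde f$ on $X$, taking $\tilde f=0$ if no point is padded. Let $F=16\tilde f/\kappa$.

Part (1) holds by construction, and part (2) follows from Lemma 3.8. For part (3), use Lemma 3.7 when both points are padded and the Lipschitz bound otherwise. By Lemma 3.4,
$$\mathbb E|\tilde f(x)-\tilde f(y)|^2\lesssim\left(\log n+\frac{\beta^2}{\log n}\right)d(x,y)^2\lesssim\log n\cdot d(x,y)^2.$$
Finally, $F/(K_0\Lambda(X))$ shows that $c_1^{\rm dom}(X)\le K_0\Lambda(X)/c_0$. □

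## 4. THE SEPARATION THEOREM

The following is a version of the separated-set theorems of [3, 16, 9], and we claim no novelty for the statement. The proof studies expected Gaussian maxima over balls, which also appear in the expositions of [3] by Barak and Steurer [4] and Rothvoss [19]. Here we subtract the expectation and use the result to define the separated set directly.

THEOREM 4.1 (**Separation**). *There are universal constants $p>0$ and $\gamma\in(0,1/16]$, with $\gamma$ an integer power of two, such that the following holds for $\kappa=\gamma/8$. Let $M\subseteq\Omega$, $r>0$, $\rho\ge1$, and $Y\subseteq X$. Suppose that every subset of $Y$ with pairwise $d_M$-distances in $(2\gamma r,r]$ has at most $2^\rho$ points. Then there is a random set $U\subseteq Y$ such that, for all $a\in Y$ and $b\in X$ with $d_M(a,b)\ge r$,*
$$\Pr\big(a\in U\ \text{ and }\ d_M(b,U)>\kappa r/\sqrt\rho\big)\ge p.$$

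PROOF. Let $p_0$ be the minimum of $\Pr(\xi\ge2,\ \xi'\le-2)$ over jointly Gaussian standard variables with correlation in $[0,1/2]$. By compactness, $p_0>0$. Choose a power of two $\gamma\le p_0/48$, and set $p=p_0/4$.

We may assume that $Y$ is nonempty. Rescale so that $r=1$, and put $\ell=\kappa/\sqrt\rho\le\gamma$. All distances in this proof are measured in $d_M$.

By Section 2.1, there is a centered Gaussian process $(Z_x)_{x\in X}$ with covariance $e^{-d_M(x,y)}$. Each $Z_x$ has variance one, and ${\rm Var}(Z_x-Z_y)\le2d_M(x,y)$.

Let $N$ be a maximal subset of $Y$ with pairwise distances greater than $2\gamma$. For $x$ within distance $\ell$ of $Y$, and $t\in[3\gamma,6\gamma]$, define
$$H_t(x)=\max\{Z_y:y\in N,\ d_M(x,y)\le t\},\qquad h_t(x)=\mathbb E\,H_t(x).$$
By maximality of $N$, the maximum is over a nonempty set. This set has diameter at most $12\gamma\le1$, so it has at most $2^\rho$ points. By (1),
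$$0\le h_t(x)\le\sqrt{2\rho}.\tag{7}$$
The variable $H_t(x)-Z_x$ has mean $h_t(x)$, and is a maximum of centered Gaussians with variances at most $12\gamma$. By (1) and Chebyshev's inequality,
$$\Pr\big(|H_t(x)-h_t(x)-Z_x|>1\big)\le12\gamma.\tag{8}$$

Choose $t\in[4\gamma,5\gamma]$ uniformly, independently of $Z$, and set
$$U=\{u\in Y:H_t(u)-h_t(u)\ge1\}.$$

Fix $a,b$ as in the statement. If $d_M(b,Y)>\ell$, we only need $a\in U$. By (8), this has probability at least $\Pr(Z_a\ge2)-12\gamma\ge p$.

Suppose instead that $d_M(b,Y)\le\ell$. The function $t\mapsto h_t(b)$ is nondecreasing, and (7) gives
$$\frac1\gamma\int_{4\gamma}^{5\gamma}\big(h_{t+\ell}(b)-h_{t-\ell}(b)\big)\,dt\le\frac{2\ell\sqrt{2\rho}}\gamma\le\frac12.$$
So with probability at least $1/2$ over $t$,
$$h_{t+\ell}(b)-h_{t-\ell}(b)\le1.\tag{9}$$

Fix such a $t$. The correlation of $Z_a$ and $Z_b$ lies in $[0,1/e]$, so $Z_a\ge2$ and $Z_b\le-2$ with probability at least $p_0$. Applying (8) twice, with probability at least $p_0-24\gamma\ge p_0/2$ we have
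$$H_t(a)-h_t(a)\ge1\qquad\text{and}\qquad H_{t+\ell}(b)-h_{t+\ell}(b)\le-1.$$
The first inequality says that $a\in U$.

Now let $u\in Y$ satisfy $d_M(u,b)\le\ell$. The ball of radius $t$ around $u$ contains the ball of radius $t-\ell$ around $b$, and is contained in the ball of radius $t+\ell$ around $b$. The second inequality and (9) therefore give
$$H_t(u)-h_t(u)\le H_{t+\ell}(b)-h_{t-\ell}(b)\le0.$$
Thus $u\notin U$, and $d_M(b,U)>\ell$. The total probability is at least $p_0/4=p$. □

## 5. VERTEX CUTS

Let $G=(V,E)$ be a connected undirected graph with vertex capacities $w\ge0$. Demands ${\rm dem}(u,v)\ge0$, not all zero, are given on unordered pairs of distinct vertices from a set $T$ of $k\ge3$ terminals. Let $\varphi$ be the largest multiple of the demands that can be routed simultaneously, where a path uses capacity at each of its vertices, including its endpoints.

A *vertex cut* is a partition $V=A\cup S\cup B$ with no edge between $A$ and $B$. It *separates* a pair if one member lies in $A\cup S$ and the other in $B\cup S$. Its *sparsity* is $w(S)$ divided by the demand it separates.

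Let ${\rm gap}(G)$ be the supremum of the edge-capacitated flow/cut gap of $G$ over all capacities and demands. By [14], every shortest-path metric on $G$, with arbitrary nonnegative edge lengths, embeds into $L_1$ with distortion at most ${\rm gap}(G)$.

THEOREM 5.1. *There is a vertex cut of sparsity $O\big({\rm gap}(G)\sqrt{\log k\log\log k}\big)\cdot\varphi$.*

PROOF. We follow the rounding argument of [13]. By linear programming duality, there are vertex lengths $\ell_v\ge0$ with
$$\sum_v w(v)\ell_v=\varphi,\qquad\sum_{\{u,v\}}{\rm dem}(u,v)\,\delta(u,v)=1,$$
where $\delta(u,v)$ is the least total vertex length of a $u$–$v$ path. Let $d$ be the shortest-path pseudometric for the edge lengths $(\ell_u+\ell_v)/2$. For $u\ne v$, we have $\delta(u,v)=d(u,v)+(\ell_u+\ell_v)/2\le2d(u,v)$.

Identify terminals at distance zero, and apply Corollary 3.1 with $s=1$ to $(T,d)$. (If only two points remain, use an isometry into the line.) Extending each outcome to $V$ and taking the best one, we find a $1$-Lipschitz map $f:V\to\mathbb R$ with
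$$\sum_{\{u,v\}}{\rm dem}(u,v)\,|f(u)-f(v)|\ge\frac1{2D},\qquad D\lesssim{\rm gap}(G)\sqrt{\log k\log\log k}.$$

For $t\in\mathbb R$, let
$$A_t=\{v:f(v)<t-\ell_v/2\},\qquad B_t=\{v:f(v)>t+\ell_v/2\},\qquad S_t=V\setminus(A_t\cup B_t).$$
Since $f$ is $1$-Lipschitz, no edge joins $A_t$ to $B_t$. We have $\int w(S_t)\,dt=\varphi$. A pair $u,v$ is separated whenever $t$ lies between $f(u)$ and $f(v)$, so the separated demand has integral at least $1/(2D)$. Some $t$ therefore gives sparsity at most $2D\varphi$. □
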